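# WHEN SPECTRAL FREEDOM ACCELERATES LOW-RANK DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curvature criterion solved to relative tolerance $\varepsilon$ admits many factorizations of a low-rank product, and they take different gradient steps. We ask how fast plain gradient descent can be if it may choose among them at every step. For one step, two convex programs obtain half of the largest first-order decrease, and any larger constant fraction is NP-hard. Near a solution of an interpolating quadratic problem, and for $\varepsilon>0$, repeating this choice is optimal up to an absolute constant, even against schedules that know the solution. Up to the conditioning $\chi$ of the loss, alternating between two gradient-independent choices is as good. For sharpness we determine the worst-case number of steps needed to halve the error. It has order $\min\{\varepsilon^{-1},\kappa^2\}$, where $\kappa$ is the condition number of the solution. Least squares has a phase transition at feature condition number two: the order is $1$ below it, $\min\{\varepsilon^{-1/2},\kappa^2\}$ at it, and $\min\{\varepsilon^{-1},\kappa^2\}$ above it. Every continuous rule that prescribes a single factorization needs at least order $\kappa$ steps.

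## 1 INTRODUCTION

Replacing the factors $(U,V)$ by $(UG,G^{-1}V)$ preserves their product and changes the next gradient step. Refactorization methods prescribe one such *gauge* for each product, usually the balanced one (Zhang et al., 2025; Castin et al., 2026). Anonymous (2027) studies the whole set of gauges that nearly minimize a spectral criterion. That work shows when this set determines the update, and it maximizes the first-order decrease on a small block inside the set. Its theorems concern one step. We ask about the run: *if the freedom left by a spectral criterion is used as well as possible at every step, how fast is gradient descent?* The answer can be a factor $\kappa$ better than balancing or a factor $\kappa$ worse.

**A two-coordinate example.** Let the loss be $\frac12\|M-M_*\|_F^2$ with $M_*=\operatorname{diag}(1,\sigma,0)$, $0<\sigma<1$. Split the first singular value equally between the factors, and the second as $\sqrt a\cdot(\sigma/\sqrt a)$. Every $a\in[\sigma^2,1]$ has the least possible sharpness, which is $2$. At step size $1/2$, small errors in entries $(2,3)$ and $(3,2)$ contract by $1-a/2$ and $1-\sigma^2/(2a)$. For fixed $a$, one of these numbers is at least $1-\sigma/2$. Alternating between $a=1$ and $a=\sigma^2$ halves both errors every two steps, however small $\sigma$ is.

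**Contributions.**

- **The exact approximability of the best step.** On the whole near-optimal set, the extremal gradient–response pairing has approximation threshold two (Theorem 1).
- **Optimal schedules.** Repeating the factor-two choice is optimal on each instance up to an absolute constant (Theorem 2). Two gradient-independent convex programs determine the best speed within a factor $2\chi$ (Theorem 3). A coverage certificate that controls all updates also limits this speed (Corollary 4).
- **The price of spectral accuracy.** For sharpness, Theorem 5 gives matching worst-case bounds in $\varepsilon$ and $\kappa$, including the crossover at $\chi=2$.

## 2 THE GAUGE-SCHEDULING PROBLEM

Let $M=UV$ have rank $k$, with $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times n}$. A gauge $G$ acts through $S=GG^\top$. Put

$$A_S=USU^\top,\qquad B_S=V^\top S^{-1}V,\qquad \mathcal P_S(D)=A_SD+DB_S .$$

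A simultaneous gradient step on the two factors, with product gradient $D$, gives

$$M^+=M-\eta\,\mathcal P_S(D)+\eta^2DM^\top D. \tag{1}$$

Its first-order decrease is $\eta$ times the *pairing*

$$G_D(S)=\langle D,\mathcal P_S(D)\rangle=\operatorname{tr}(U^\top DD^\top U\,S)+\operatorname{tr}(VD^\top DV^\top S^{-1}). \tag{2}$$

**The admissible gauges.** Let $\mathcal C\succeq0$ be the Hessian of the product loss, and write $\|Z\|_{\mathcal C}^2=\langle Z,\mathcal CZ\rangle$. Put $J(X,Y)=XV+UY$, $H=J^*\mathcal CJ$ and $\mathcal W(S)(X,Y)=(XS^{-1},SY)$. As in Anonymous (2027), a convex monotone spectral function $\Phi$ defines the criterion $F_\Phi(S)=\Phi(H^{1/2}\mathcal W(S)H^{1/2})$. Since $J\mathcal W(S)J^*=\mathcal P_S$, the *sharpness* $F_{\lambda_{\max}}$, its minimum and its near-minimizers are

$$f(S)=\lambda_{\max}(\mathcal C^{1/2}\mathcal P_S\,\mathcal C^{1/2}),\qquad \mathfrak F=\min_S f(S),\qquad \mathcal S_\varepsilon=\{S:f(S)\le(1+\varepsilon)\mathfrak F\}.$$

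When a budget $\mathcal Q_R=\{R^{-2}I\preceq S\preceq R^2I\}$ is specified, $S$ ranges over it.

Call a set of gauges *doubly convex* if it and its set of inverses are both convex. The map $\mathcal W$ is matrix convex in $S$ and also in $S^{-1}$. Every sublevel set of $F_\Phi$, with or without a budget, is therefore doubly convex.

**The loss.** Statements about runs concern $\ell(M)=\frac12\|M-M_*\|_{\mathcal C}^2$, where $M_*$ has rank $k$ and

$$\mu\|Z\|_F^2\le\|Z\|_{\mathcal C}^2\le L\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\le2k,$$

with $\mu>0$. This covers matrix sensing under restricted isometry. It also covers *least squares* with feature covariance $P_0\succ0$, where $\mathcal C(Z)=P_0Z$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the nonzero singular values of $M_*$, and set

$$\chi=L/\mu,\qquad \kappa=\sigma_1/\sigma_k,\qquad e(M)=\|M-M_*\|_{\mathcal C}.$$

The *basin* $\mathcal B$ consists of the products with $e(M)\le\mu\sigma_k/(4\sqrt L)$. They satisfy $\|M-M_*\|_F\le\sigma_k/4$, so they have rank $k$ and condition number at most $2\kappa$.

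**Domains and runs.** A *domain* assigns to each $M\in\mathcal B$ a nonempty doubly convex set $\mathcal S(M)$ and a step size $\eta(M)>0$ such that

- $\eta$ is continuous, and $\eta(M)f(S)\le1$ on $\mathcal S(M)$;
- the set of admissible triples $(M,A_S,B_S)$ is closed.

The domain is *continuous* if every admissible pair $(A_S,B_S)$ at $M_*$ is a limit of admissible pairs along every sequence $M\to M_*$. The main example is $\mathcal S_\varepsilon(M)$ with $\eta=1/((1+\varepsilon)\mathfrak F)$, which is continuous for $\varepsilon>0$. Trace and Schatten criteria also give domains (Appendix B.1).

A *run* iterates (1) with $D=\nabla\ell(M_t)$, step $\eta(M_t)$ and arbitrary $S_t\in\mathcal S(M_t)$. The gauges may be planned in advance with knowledge of $M_*$. Let $\tau(M_0)$ be the least $t$ at which some run has $e(M_t)\le e(M_0)/2$. The quantity of interest is the *halving time*

$$\tau=\limsup_{M_0\to M_*}\tau(M_0).$$

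## 3 ONE STEP: THE EXTREMAL PAIRING ON THE WHOLE SET

On a compact doubly convex set, the first term of (2) can be maximized by a convex program in $S$, and the second by a convex program in $S^{-1}$. Both terms are nonnegative, so the better of the two maximizers has at least half of the extremal pairing. We call this the *two-solve rule*.

Anonymous (2027, Theorem 6) finds the exact extremum on a block $lI\preceq Z\preceq hI$ with one eigendecomposition. On the whole set, the two-solve rule has the best possible guarantee unless $\mathrm P=\mathrm{NP}$.

**Theorem 1 (The approximation threshold is two).** *Fix $\delta\in(0,1/2)$.*

*(i) Given rational $U,V,D,\mathcal C\succeq0$, $R>1$ and $\varepsilon>0$, a gauge in $\mathcal S_\varepsilon$ with pairing at least $(\frac12-\delta)\max_{\mathcal S_\varepsilon}G_D$ can be found in polynomial time.*

*(ii) There are $\varepsilon_0>0$ and $R_0$ such that, for every fixed $\varepsilon\in[0,\varepsilon_0]$ and $R\ge R_0$, it is NP-hard to approximate $\max_{\mathcal S_\varepsilon}G_D$ within a factor $2-\delta$. This also holds without a budget, and with $D$ the gradient of a nonnegative quadratic loss with Hessian $\mathcal C$.*

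**Proof idea.** Gauge entries near one can encode signed linear inequalities, because $1/s\approx2-s$. We use them to describe a fractional two-coloring of a hypergraph, which divides a fixed allowance between $S$ and $S^{-1}$ on other coordinates. No direction can be large for both $S$ and $S^{-1}$. An undecided coloring therefore wastes half of the allowance, even if $S$ is not diagonal (Appendix A).

## 4 FROM ONE STEP TO OPTIMAL SCHEDULES

Let $\mathcal T$ be the tangent space to the rank-$k$ matrices at $M_*$. Define the *speed* of a domain by

$$v=\eta(M_*)\min_{E\in\mathcal T,\ \|E\|_{\mathcal C}=1}\ \max_{S\in\mathcal S(M_*)}G_{\mathcal CE}(S)\ \in(0,1]. \tag{3}$$

**Theorem 2 (The two-solve rule is an optimal schedule).** *Every domain has $\tau\ge1/(64v)$. If the domain is continuous, then near $M_*$ each step of the two-solve rule satisfies $e(M^+)\le(1-v/16)\,e(M)$. In that case*

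$$\frac1{64v}\le\tau\le\frac{13}{v}.$$

The constants do not depend on the dimensions, the curvature or the criterion. Planning ahead and solving the NP-hard problem exactly can together gain only a constant factor.

Most of this speed is available without consulting the gradient. Let $\lambda_k$ denote the $k$th largest eigenvalue, and set

$$\alpha(M)=\max_{S\in\mathcal S(M)}\lambda_k(A_S),\qquad \beta(M)=\max_{S\in\mathcal S(M)}\lambda_k(B_S),\qquad w(M)=\mu\,\eta(M)\min\{\alpha,\beta\}.$$

These are convex programs in $S$ and $S^{-1}$, respectively. The *alternating rule* uses a maximizer for $\alpha(M_t)$ at even times and a maximizer for $\beta(M_t)$ at odd times.

**Theorem 3 (Two gauges suffice).** *For every domain, every $M_0\in\mathcal B$ and every even $t$, the alternating rule satisfies*

$$e(M_{t+2})\le\Big(1-\tfrac1{32}\min\{w(M_t),w(M_{t+1})\}\Big)e(M_t). \tag{4}$$

*If $m,n\ge2k$, then $\frac12w(M_*)\le v\le\chi\,w(M_*)$.*

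A single gauge obeys $\lambda_k(A_S)\lambda_k(B_S)\le\sigma_k(M)^2$. Alternation escapes this inequality because $\alpha$ and $\beta$ may be attained at different gauges. A large gain requires these gauges to be far apart.

**Corollary 4 (Identification limits speed).** *Let $m,n\ge2k$. If, for some base factorization, $K^{-1}I\preceq S\preceq KI$ on $\mathcal S(M_*)$, then*

$$\tau\ge\frac{\kappa}{32\chi K}.$$

A rule that prescribes one gauge continuously has $K=1$, and a budget gives $K=R^2$. The corollary also applies to coverage certificates. At a certified minimizer moved to $I$, Anonymous (2027, equation (17)) proves that every feasible $S$ satisfies

$$F_\Phi(S)-F_\Phi(I)\ge\operatorname{tr}[\mathsf P_\Phi(S+S^{-1}-2I)],$$

where $\mathsf P_\Phi$ is the coverage matrix. If $\mathsf P_\Phi\succeq pI$ with $p>0$ and the permitted objective gap is $\delta$, every eigenvalue $s$ of $S$ has $s+1/s\le2+\delta/p$. We may then take $K=2+\delta/p$.

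## 5 THE LARGEST EIGENVALUE: THE PRICE OF ACCURACY

Take the domain $\mathcal S_\varepsilon$ without a budget, with $\eta=1/((1+\varepsilon)\mathfrak F)$ and $0\le\varepsilon\le1$. Below, $C$ is an absolute constant.

**Theorem 5 (Worst-case halving time).** *Fix $k\ge2$ and $m,n\ge2k$. Suprema are over instances with the given $\chi$ and $\kappa$.*

*(a) For general curvature and $\chi>1$,*

$$\frac1C\Big(\frac{\chi-1}{\chi+1}\Big)^2\frac1{\kappa^{-2}+\varepsilon}\ \le\ \sup\tau\ \le\ \frac{C\chi^2}{\kappa^{-2}+\varepsilon}.$$

*(b) For least squares in which $P_0$ has condition number $\chi\ge1$, put $d=2/\chi-1$ and $\psi=d+\sqrt{d^2+\varepsilon}$. Then*

$$\frac1{C\chi\,(\kappa^{-2}+\psi)}\ \le\ \sup\tau\ \le\ \frac{C\chi^2}{\kappa^{-2}+\psi}.$$

*The alternating rule meets both upper bounds from every starting point in $\mathcal B$.*

Table 1: **Order of the worst-case halving time at fixed $\chi$.** The last row holds on every instance, by Theorem 3 and Corollary 4.

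| Gauges | Curvature | Halving time |
|---|---|---|
| $\mathcal S_\varepsilon$ | least squares, $\chi<2$ | $1$ |
| $\mathcal S_\varepsilon$ | least squares, $\chi=2$ | $\min\{\varepsilon^{-1/2},\kappa^2\}$ |
| $\mathcal S_\varepsilon$ | least squares, $\chi>2$ | $\min\{\varepsilon^{-1},\kappa^2\}$ |
| $\mathcal S_\varepsilon$ | general, $\chi>1$ | $\min\{\varepsilon^{-1},\kappa^2\}$ |
| balanced, $\eta=1/f$ | general | $\kappa$ |

For least squares at $\varepsilon=0$, the best schedule of exactly flattest gauges is a factor of order $\kappa$ faster than balancing when $\chi<2$. It can be a factor of order $\kappa$ slower as soon as $\chi\ge2$. For general curvature, any fixed positive tolerance removes $\kappa$, while a tolerance much below $1/\kappa$ can make every schedule slower than balancing.

Anonymous (2027) analyzes squared loss when the top eigenvalue is simple. That hypothesis places an instance in the fast regime for every $\chi$.

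**Proposition 6 (A simple top eigenvalue).** *For least squares, suppose that some flattest gauge at $M_*$ has relative top gap $\gamma=1-\lambda_2/\lambda_1>0$. Then $\tau\le C\chi/\gamma$ for every $\varepsilon\in[0,1]$.*

## 6 RELATED WORK

**Flattest and best-conditioned factorizations.** Kamber & Parhi (2025) and Josz (2025) characterize the flattest two-factor minima for white inputs. Fang et al. (2026, Theorem 1 and Corollary 6) treat arbitrary input covariance, and Appendix C.2 uses their reduction to one variable. Their Theorem 8 uses the same type of diagonal instance as our least-squares lower bound. The number two also appears in their Corollary 9, as the input condition number beyond which balancing stops being flattest in a one-output family. Castin et al. (2026) prove that balanced minimizers have the best Hessian condition number, $2\kappa$, in matrix factorization. This is the static counterpart of Corollary 4 at $K=1$. These works compare individual gauges, whereas we optimize over sequences.

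**Preconditioning and teleportation.** Local rates independent of $\kappa$ are known for scaled gradient descent (Tong et al., 2021). Orthonormalizing or rescaling one factor at a time is standard in alternating methods (Holtz et al., 2012; Tanner & Wei, 2016), and the introductory example uses that mechanism. Our results determine how much of it survives a spectral constraint, and they bound every other schedule. Symmetry teleportation maximizes the gradient norm along an orbit (Zhao et al., 2022). Mishkin et al. (2025) show that level-set teleportation does not improve the worst-case strongly convex rate without adaptive steps. The two-solve rule is a teleportation restricted by curvature, with an optimality guarantee on each instance.

**Proof ingredients.** Hardness starts from a theorem of Guruswami & Lee (2018). The normal-component estimate in Lemma 8 is standard in Riemannian low-rank recovery (Wei et al., 2016). The lower bound of Theorem 2 tracks one test vector, in the manner of a hybrid argument (Bennett et al., 1997).

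## 7 LIMITATIONS

The results on runs are local, and assume an interpolating quadratic loss with the correct rank. Step sizes are at most the inverse sharpness, so long steps and momentum are not covered. The lower bounds concern one halving from a worst starting direction, and not the asymptotic rate of every trajectory. We count gradient steps and exclude the cost of the gauge programs. The hard instances of Theorem 1 have growing rank and singular $\mathcal C$. We report no experiments.

## 8 CONCLUSION

The freedom that prevents a spectral criterion from determining an update can remove the condition number from gradient descent. Two convex programs extract the available speed up to a constant. How much is available depends on the tolerance, and solving the sharpness problem more accurately can slow down every admissible run.

## A THE APPROXIMATION THRESHOLD

This appendix proves Theorem 1. Matrix units are written $\mathsf E_{ij}$, and $W\otimes W'$ is the operator $Z\mapsto\langle W',Z\rangle W$.

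### A.1 THE ALGORITHM

If $H=0$, the two maximizers are $R^{\pm2}I$. Otherwise, on $\mathcal Q_R$ the function $f$ is convex, at least $R^{-2}\|H\|_{\rm op}$, and $R^4\|H\|_{\rm op}$-Lipschitz. The ellipsoid method (Grötschel et al., 1988) gives rational $S_0\in\mathcal Q_R$ and $\Lambda$ with

$$f(S_0)\le(1+\varepsilon/4)\mathfrak F,\qquad (1+(1-\delta)\varepsilon)\mathfrak F\le\Lambda\le(1+\varepsilon)\mathfrak F.$$

Moving $S_0$ slightly toward $I$ exhibits a ball of radius $2^{-\mathrm{poly}}$ inside $\mathcal K=\mathcal Q_R\cap\{f\le\Lambda\}$. The first term of (2) is either identically zero or at least $2^{-\mathrm{poly}}$ on $\mathcal K$. Hence the ellipsoid method maximizes it over $\mathcal K$ within a factor $1-\delta$, at a feasible point.

If $S_*$ minimizes $f$, then $\mathcal K\supseteq(1-\delta)\mathcal S_\varepsilon+\delta S_*$. Passing from $\mathcal S_\varepsilon$ to $\mathcal K$ thus loses at most another factor $1-\delta$. The same argument in the variable $S^{-1}$ handles the second term. Since $\frac12(1-\delta)^2\ge\frac12-\delta$, part (i) follows.

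### A.2 THE REDUCTION

We use the two-color case of the main theorem of Guruswami & Lee (2018). For every fixed integer $q\ge2$, it is NP-hard to distinguish the following cases for a $2q$-uniform hypergraph on $N$ vertices.

- **Yes:** some $\xi\in\{\pm1\}^N$ has $|\sum_{i\in\mathcal I}\xi_i|\le2$ on every edge $\mathcal I$.
- **No:** every set of at least $N/q$ vertices contains an edge.

Put $\theta=q^{-2}$, $\varepsilon_0=\theta^2/2$, $R_0^2=2/\theta$ and $k=2N+1$. Label the latent coordinates $0$, $1,\dots,N$ and $1',\dots,N'$. Write $T=S^{-1}$, and let $S',T'$ be the principal blocks on the primed coordinates. Consider the constraints

$$\begin{aligned}
&\text{(a)}\quad S_{00}+T_{00}\le2,\\
&\text{(b)}\quad \textstyle\sum_{i\in\mathcal I}S_{ii}\le2q+3\theta\quad\text{for every edge }\mathcal I,\\
&\text{(c)}\quad \theta^2S'+\operatorname{diag}(T_{11},\dots,T_{NN})\preceq(1+\theta+\theta^2)I,\\
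&\text{(d)}\quad \operatorname{tr}(S'+T')\le3N/\theta,
\end{aligned}$$

together with the *mirrors* of (b) and (c), in which $S$ and $T$ are exchanged.

**Realization as a curvature.** Take $U=\binom{I_k}{0}$ and $V=(I_k\ \ 0)$, with polynomially many spare rows and columns beyond the first $k$. For spare columns $c,\tilde c$ and spare rows $r,\tilde r$,

$$\langle\mathsf E_{ic},\mathcal P_S\mathsf E_{j\tilde c}\rangle=S_{ij}\delta_{c\tilde c},\qquad \langle\mathsf E_{ri},\mathcal P_S\mathsf E_{\tilde rj}\rangle=T_{ij}\delta_{r\tilde r},\qquad \langle\mathsf E_{ic},\mathcal P_S\mathsf E_{rj}\rangle=0.$$

Give each scalar constraint one matrix $W$. It is the sum of a unit $\mathsf E_{ic}$ for each term $S_{ii}$ and a unit $\mathsf E_{ri}$ for each term $T_{ii}$, each on its own spare line. Give (c) the $N$ matrices $W_i=\theta\mathsf E_{i'c}+\mathsf E_{r_ii}$, with one column $c$ and distinct rows $r_i$. Give its mirror the matrices $\theta\mathsf E_{ri'}+\mathsf E_{ic_i}$. Different constraints use disjoint spare lines.

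The Gram matrix $[\langle W,\mathcal P_S\widetilde W\rangle]$ of all these matrices is block diagonal, and its blocks are the left sides of the constraints. Let $d_W$ be the constant on the right side of the constraint of $W$, and put $\mathcal C=\sum_W W\otimes W/d_W$. The nonzero spectrum of $\mathcal C^{1/2}\mathcal P_S\mathcal C^{1/2}$ is that of the Gram matrix with each block divided by its constant. Thus $f(S)\le\Lambda$ exactly when all constraints hold with right sides multiplied by $\Lambda$.

Since $S+T\succeq2I$, constraint (a) gives $f\ge1$. The gauge $I$ satisfies every constraint, so $\mathfrak F=1$. Let $D$ be the matrix assigned to (d). Then $G_D(S)=\operatorname{tr}(S'+T')$. Moreover $D\in\operatorname{range}\mathcal C$, so $D$ is the gradient at $M$ of a loss $\frac12\|\cdot-Y\|_{\mathcal C}^2$.

**Yes instances.** Take $S$ diagonal, with $S_{00}=1$, $S_{ii}=(1+\theta)^{\xi_i}$ and $S_{i'i'}=(2/\theta)^{\xi_i}$. It lies in $\mathcal Q_{R_0}$ and satisfies (a) and (d). Because $(1+\theta)^{\pm1}\le1\pm\theta+\theta^2$, the left side of (b) is at most $2q+2\theta+2q\theta^2\le2q+3\theta$. The $i$th entry in (c) is at most $2\theta+1-\theta+\theta^2$ if $\xi_i=1$, and equals $\theta^3/2+1+\theta$ if $\xi_i=-1$. Replacing $\xi$ by $-\xi$ verifies the mirrors. Hence $S\in\mathcal S_0$ and

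$$\theta\,G_D(S)\ge2N. \tag{5}$$

**No instances.** Let $S\in\mathcal S_\varepsilon$ be arbitrary, with $\varepsilon\le\varepsilon_0$. The constants in (b) and (c) grow to at most $2q+4\theta$ and $1+\theta+2\theta^2$. Put $u_i=(S_{ii}-1)/\theta$, so that $T_{ii}\ge1-\theta u_i$. The constraints and their mirrors give

$$\Big|\sum_{i\in\mathcal I}u_i\Big|\le4,\qquad \theta S'\preceq(1+2\theta)I+\operatorname{diag}u,\qquad \theta T'\preceq(1+2\theta)I-\operatorname{diag}u.$$

Positivity of $S'$ and $T'$ forces $|u_i|\le2$. Neither $\{u_i>2/q\}$ nor $\{u_i<-2/q\}$ contains an edge, so each has fewer than $N/q$ elements. Hence $\|u\|_1\le6N/q$. The matrix $Z=(1+2\theta)I+\operatorname{diag}|u|$ dominates both $\theta S'$ and $\theta T'$, and $\operatorname{tr}Z\le(1+7/q)N$.

Let $S'',T''$ be the principal blocks on the unprimed coordinates. Constraints (a) and (c), with the mirror of (c), give $\operatorname{tr}(S''+T'')\le3(N+1)\le6N$. By Cauchy–Schwarz, $S\preceq(1+q)S''\oplus(1+1/q)S'$, and likewise for $T$. Therefore both $\theta S$ and $\theta T$ are dominated by

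$$\widetilde Z=(1+q)\theta(S''+T'')\oplus(1+1/q)Z,\qquad \operatorname{tr}\widetilde Z\le(1+O(1/q))N.$$

Let $\Pi$ be the spectral projector of $S$ onto $[1,\infty)$. Then

$$\theta\,G_D(S)\le\theta\operatorname{tr}(S+T)\le\theta\operatorname{tr}(\Pi S)+\theta\operatorname{tr}((I-\Pi)T)+\theta k\le\operatorname{tr}\widetilde Z+\theta k\le(1+O(1/q))N,$$

with an absolute implied constant. Comparison with (5) for large $q$ proves (ii). □

## B OPTIMAL SCHEDULES

### B.1 SHARPNESS BOUNDS AND DOMAINS

The definition of $f$ gives, for all $E$ and $D$,

$$G_{\mathcal CE}(S)\le f(S)\|E\|_{\mathcal C}^2,\qquad \|\mathcal P_SD\|_{\mathcal C}^2\le f(S)\,G_D(S). \tag{6}$$

The operator $\mathcal P_S$ has a rank-one eigenvector with eigenvalue $\|A_S\|_{\rm op}+\|B_S\|_{\rm op}$. Testing $\mathcal P_S^{1/2}\mathcal C\mathcal P_S^{1/2}$ on it gives

$$f(S)\ge\mu(\|A_S\|_{\rm op}+\|B_S\|_{\rm op})\ge2\mu\,\sigma_1(M). \tag{7}$$

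Let $\Pi_M$ be the projector onto the tangent space at $M$. Tangent matrices have rank at most $2k$, so $\lambda_{\max}(\mathcal C^{1/2}\Pi_M\mathcal C^{1/2})\le L$. The balanced gauge has $\mathcal P_S\preceq2\sigma_1(M)\Pi_M$. This proves the first of

$$\mathfrak F\le2L\sigma_1(M),\qquad A_S\succeq MM^\top/\|B_S\|_{\rm op}. \tag{8}$$

The second follows from $M=(US^{1/2})(S^{-1/2}V)$.

Near any $M\in\mathcal B$, choose the base factors continuously. Then $f$ is jointly continuous in $(M,S)$, and (7)–(8) confine $\mathcal S_\varepsilon(M)$ to a fixed compact set of positive definite matrices. Hence $\mathfrak F$ is continuous and the admissible triples form a closed set. If $\varepsilon>0$, mixing an admissible gauge with a minimizer makes it strictly admissible, so the domain is continuous. Any unitarily invariant norm is equivalent to $\lambda_{\max}$ on PSD operators, so the same reasoning applies to it, with any continuous step satisfying $\eta f\le1$.

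### B.2 TWO ESTIMATES IN THE BASIN

Write $E=M-M_*$, $D=\mathcal CE$, $e=e(M)$ and $g^2=\eta G_D(S)$. We assume $e>0$, since $M_*$ is a fixed point.

**Lemma 7 (Descent).** *If $M\in\mathcal B$ and $\eta f(S)\le1$, then $e(M^+)\le e-g^2/(4e)$ and $\|M^+-M\|_{\mathcal C}\le\frac54g$. In particular $M^+\in\mathcal B$.*

*Proof.* By (6), $\|\eta\mathcal P_SD\|_{\mathcal C}\le g\le e$. Hence $\|E-\eta\mathcal P_SD\|_{\mathcal C}^2\le e^2-2g^2+g^2$, and this norm is at most $e-g^2/(2e)$.

The matrix $DM^\top D=(DV^\top S^{-1/2})(S^{1/2}U^\top D)$ has rank at most $k$ and Frobenius norm at most $G_D(S)/2$. By (7) and $\sigma_1(M)\ge\frac34\sigma_k$, we have $\eta\sqrt L\,e\le1/6$. Thus

$$\|\eta^2DM^\top D\|_{\mathcal C}\le\tfrac12\eta\sqrt L\,g^2\le g^2/(12e). \tag{9}$$

Both claims follow from (1) and the triangle inequality. □

**Lemma 8 (Two projections see the gradient).** *Let $M,M'\in\mathcal B$. Let $\Pi$ project onto the column space of $M$, and $\Pi'$ onto the row space of $M'$. Then $\|\Pi D\|_F^2+\|D\Pi'\|_F^2\ge\mu e^2/2$.*

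*Proof.* Split $E$ orthogonally into $Z_1=\Pi E$, $Z_2=(I-\Pi)E\Pi'$ and $Z_3=(I-\Pi)E(I-\Pi')$. Using $(I-\Pi)M=0$, $M'(I-\Pi')=0$ and $M_*=M_*M_*^\dagger M_*$, we get

$$Z_3=-(I-\Pi)\,E\,M_*^\dagger\,(M'-M_*)\,(I-\Pi').$$

So $\|Z_3\|_{\mathcal C}\le\sqrt L\,e\,e(M')/(\mu\sigma_k)\le e/4$. Since $e^2=\langle D,E\rangle$,

$$\tfrac34e^2\le\langle\Pi D,Z_1\rangle+\langle D\Pi',Z_2\rangle\le\big(\|\Pi D\|_F^2+\|D\Pi'\|_F^2\big)^{1/2}\,e/\sqrt\mu .$$

Squaring proves the claim. □

### B.3 PROOF OF THEOREM 2

**Lower bound.** Let $E=XV+UY$ attain (3), where $UV=M_*$, and put $Z=\mathcal CE$. Then $|\langle Z,\cdot\rangle|\le\|\cdot\|_{\mathcal C}$. Start at $M_0=(U+sX)(V+sY)$ with small $s>0$. Both $e_0$ and $\langle Z,M_0-M_*\rangle$ equal $s+O(s^2)$.

By Lemma 7, every run stays within $O(s)$ of $M_*$ and satisfies

$$\sum_tg_t^2\le4e_0\sum_t(e_t-e_{t+1})\le4e_0^2.$$

The admissible triples form a closed set, which is bounded near $M_*$ by (7). For small $s$ it follows that $\eta(M_t)G_Z(S_t)\le2v$, uniformly over all runs and times. Cauchy–Schwarz for the form $\mathcal P_{S_t}$, together with (9), gives

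$$|\langle Z,M_{t+1}-M_t\rangle|\le\sqrt{2v}\,g_t+\tfrac12\eta(M_t)\sqrt L\,g_t^2.$$

Summing over the steps yields

$$e_t\ge\langle Z,M_t-M_*\rangle\ge e_0\big(1-\sqrt{8vt}-O(s)\big).$$

For $t\le1/(64v)$ and small $s$, the right side exceeds $e_0/2$.

**Upper bound.** We claim that $\eta(M)\max_{\mathcal S(M)}G_D\ge ve^2/2$ near $M_*$. Otherwise take a violating sequence $M_j\to M_*$. Along a subsequence, $(M_j-M_*)/e(M_j)$ converges to some $E\in\mathcal T$ with $\|E\|_{\mathcal C}=1$. Some admissible gauge at $M_*$ has $\eta(M_*)G_{\mathcal CE}\ge v$. By continuity of the domain it is a limit of admissible gauges at $M_j$, a contradiction.

The two-solve rule therefore has $g^2\ge ve^2/4$, and Lemma 7 gives the contraction. It halves the error within $\lceil12/v\rceil\le13/v$ steps. □

### B.4 PROOFS OF THEOREM 3 AND COROLLARY 4

**Alternation.** It suffices to take $t=0$. Put $w=\min\{w(M_0),w(M_1)\}$, and use the projectors of Lemma 8 for $M=M_0$ and $M'=M_1$. The choice of gauges gives, for every matrix $Y$,

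$$\|\Pi D_0\|_F^2\le\frac\mu w\,g_0^2,\qquad \|Y\Pi'\|_F^2\le\frac\mu w\,\eta(M_1)\,G_Y(S_1).$$

Apply the second bound to both terms of $D_0=D_1-\mathcal C(M_1-M_0)$. By (6) and Lemma 7, $\|D_0\Pi'\|_F\le\sqrt{\mu/w}\,(g_1+\frac54g_0)$. Lemma 8 now gives

$$\tfrac12we_0^2\le g_0^2+(g_1+\tfrac54g_0)^2\le4(g_0^2+g_1^2).$$

Two applications of Lemma 7 give $e_2\le e_0-(g_0^2+g_1^2)/(4e_0)$, which proves (4).

**Comparison with the speed.** Work at $M_*$. The response operators of the two maximizing gauges have sum at least $\min\{\alpha,\beta\}\Pi_{M_*}$. For $E\in\mathcal T$ with $\|E\|_{\mathcal C}=1$, we have $\|\Pi_{M_*}\mathcal CE\|_F\ge1/\|E\|_F\ge\sqrt\mu$. Hence $v\ge w(M_*)/2$.

For the other bound suppose $\alpha\le\beta$. The opposite case follows by transposition, using convexity in $S^{-1}$. We have $\lambda_k(A_S)=\min_\Omega\operatorname{tr}(\Omega A_S)$, where $\Omega\succeq0$ has trace one and is supported on the column space of $M_*$. By the minimax theorem, one such $\Omega$ has $\operatorname{tr}(\Omega A_S)\le\alpha$ for all admissible $S$.

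Since $n\ge2k$, there is a matrix $Z$ with $ZZ^\top=\Omega$ and $ZV^\top=0$. It lies in $\mathcal T$, has $\|Z\|_F=1$, and satisfies $G_Z(S)=\operatorname{tr}(\Omega A_S)\le\alpha$. Solve $\Pi_{M_*}\mathcal CE=Z$ for $E\in\mathcal T$. Then $1=\langle\mathcal CE,Z\rangle\le\sqrt L\,\|E\|_{\mathcal C}$. Also $G_{\mathcal CE}=G_Z$, because $\mathcal P_S$ vanishes on $\mathcal T^\perp$. Thus $v\le\eta L\alpha=\chi w(M_*)$. □

**The corollary.** Its hypothesis gives $\alpha\beta\le K^2\sigma_k(U)^2\sigma_k(V)^2\le K^2\sigma_k^2$. By (7), $\mu\eta\le1/(2\sigma_1)$. Hence $v\le\chi K/(2\kappa)$, and Theorem 2 applies. □

## C THE PRICE OF ACCURACY

This appendix proves Theorem 5 and Proposition 6. By (4), a bound $w\ge w_0$ along the run, with $w_0\le1$, halves the error within $48/w_0$ steps. By Theorems 2 and 3, $\tau\ge1/(64\chi w(M_*))$. It remains to estimate $w$. Both lower bounds use

$$M_*=\operatorname{diag}(1,\sigma,\dots,\sigma),\qquad \sigma=1/\kappa,$$

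of rank $k$ and padded with zeros.

### C.1 GENERAL CURVATURE

**Upper bound.** Let $S_*$ be flattest at $M\in\mathcal B$. By (7)–(8), $\lambda_k(A_{S_*})\ge\mu\sigma_k(M)^2/\mathfrak F$. Put

$$S=S_*+(\varepsilon\mathfrak F/L)(U^\top U)^{-1}.$$

This raises $\lambda_k(A)$ by $\varepsilon\mathfrak F/L$ and does not increase $B$. Thus $\mathcal P_S\preceq\mathcal P_{S_*}+(\varepsilon\mathfrak F/L)\Pi_M$, so $S\in\mathcal S_\varepsilon$. The transposed construction bounds $\beta$. Using $\eta\ge1/(2\mathfrak F)$ and (8), we obtain

$$w(M)\ge\frac{\varepsilon}{2\chi}+\frac1{32\chi^2\kappa^2}. \tag{10}$$

**Lower bound.** Put $c=(\chi-1)/(\chi+1)$, $W=\mathsf E_{2,k+1}$ and

$$\mathcal C=I+c\,(\mathsf E_{11}\otimes W+W\otimes\mathsf E_{11}).$$

Then $\mu=1-c$ and $L=1+c$. At $S=VV^\top$, the operator $\mathcal P_S$ is diagonal in the matrix units, with entries at most $2$. Its entries at $\mathsf E_{11}$ and $W$ are $2$ and $\sigma^2$. On their span, $\mathcal C^{1/2}\mathcal P_S\mathcal C^{1/2}$ has trace $2+\sigma^2$. Hence $\mathfrak F\le2+\sigma^2\le3$.

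For every $S$, Cauchy–Schwarz gives $(A_S)_{11}(B_S)_{11}\ge1$. By (6),

$$f(S)\ge G_{\mathsf E_{11}+cW}(S)=(A_S)_{11}+(B_S)_{11}+c^2(A_S)_{22}\ge2+c^2\lambda_k(A_S).$$

It follows that $\eta\le1/2$ and $\alpha\le(\sigma^2+3\varepsilon)/c^2$. So $\chi w(M_*)\le L\eta\alpha\le3(\kappa^{-2}+\varepsilon)/c^2$. Together with (10), this proves part (a). □

### C.2 LEAST SQUARES

Rescaling the loss does not change the runs, so let the extreme eigenvalues of $P_0$ be $\mu=1$ and $L=\chi$. Write $\lambda=\mathfrak F$ and $\Lambda=(1+\varepsilon)\lambda$.

**Reduction to one variable** (Fang et al., 2026). Diagonalizing $B_S$ shows that $f(S)$ is the top eigenvalue of $P_0^{1/2}(A_S+\|B_S\|_{\rm op}I)P_0^{1/2}$. Hence

$$S\in\mathcal S_\varepsilon\iff A_S+\|B_S\|_{\rm op}I\preceq\Lambda P_0^{-1}. \tag{11}$$

Put $Q=P_0^{1/2}MM^\top P_0^{1/2}$ and $h(b)=\lambda_{\max}(Q/b+bP_0)$. By (8), $f(S)\ge h(\|B_S\|_{\rm op})$. The gauge $S_b=VV^\top/b$ has $f(S_b)=h(b)$. Therefore $\lambda=\min_{b>0}h(b)$. Let $b_*$ be a minimizer.

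**Two admissible gauges.** We claim that

$$h(b)\le\Lambda\quad\Longrightarrow\quad\beta\ge b\quad\text{and}\quad\alpha\ge\Lambda/\chi-b. \tag{12}$$

The gauge $S_b$ gives the first bound. For the second, assume $a=\Lambda/\chi-b>0$ and put $Y=\Lambda P_0^{-1}-bI\succeq aI$. The inequality $USU^\top\preceq Y$ is equivalent to $S\preceq\widehat S:=(U^\top Y^{-1}U)^{-1}$. Both $S_b$ and $a(U^\top U)^{-1}$ satisfy it. From $\widehat S\succeq S_b$ we get $\|B_{\widehat S}\|_{\rm op}\le b$, so $\widehat S$ is admissible by (11). From $\widehat S\succeq a(U^\top U)^{-1}$ we get $\lambda_k(A_{\widehat S})\ge a$.

**Upper bound.** For $t>0$,

$$\frac{Q}{tb_*}+tb_*P_0\preceq\frac\lambda tI+\Big(t-\frac1t\Big)b_*P_0. \tag{13}$$

The top eigenvalue on the left is at least $\lambda$. Put $x=2b_*/\lambda$. Letting $t\uparrow1$ in (13) gives $x\le1$, and letting $t\downarrow1$ gives $x\ge1/\chi$. Also $\lambda\ge\chi b_*$, so $x\le1+d$. Thus $y=1-x$ satisfies $y\ge\max\{0,-d\}$.

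Take $\vartheta=\frac12(\sqrt{y^2+\varepsilon}-y)\le\frac12$ and $b=(1-\vartheta)b_*$. By (13),

$$\frac{h(b)}\lambda-1\le\frac{\vartheta}{1-\vartheta}\Big(y+\frac{\vartheta x}2\Big)\le2\vartheta y+\vartheta^2\le\varepsilon.$$

Now (12), $d+y\ge0$ and $x\ge1/\chi$ give

$$\alpha\ge\frac\lambda2(d+y+\vartheta x)\ge\frac\lambda{4\chi}\big(d+\sqrt{y^2+\varepsilon}\big)\ge\frac{\lambda\psi}{8\chi}.$$

The last step uses $y\ge|d|$ if $d\le0$, and $\psi\le2d+\sqrt\varepsilon$ if $d>0$. Applying (12) at $b_*$ gives $\beta\ge\lambda/(2\chi)\ge\lambda\psi/(8\chi)$. Hence $w\ge\psi/(16\chi)$. Combined with (10), this yields $w\ge(\kappa^{-2}+\psi)/(64\chi^2)$ throughout $\mathcal B$.

**Lower bound.** Take $P_0=\operatorname{diag}(1,\chi,\dots,\chi)$. If $\kappa^2\le2\chi$, the bound $\tau\ge1$ suffices. Otherwise $z=\max\{0,-d\}+2\sigma^2<1$. Put $b^2=(1-z)/(1+z)$. The inequality $z\ge2\sigma^2-d$ implies $\chi(\sigma^2+b^2)\le1+b^2$. Consequently

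$$\lambda\le h(b)=b+\frac1b=\frac2{\sqrt{1-z^2}},\qquad\text{so}\qquad 1-\frac4{\Lambda^2}\le z^2+2\varepsilon.$$

Let $S$ be admissible and put $b'=\|B_S\|_{\rm op}$. The $(1,1)$ entry of (11), with (8), gives $b'+1/b'\le\Lambda$. Thus $b'\ge\frac\Lambda2(1-\sqrt{1-4/\Lambda^2})$. The $(2,2)$ entry then gives

$$\lambda_k(A_S)\le\frac\Lambda\chi-b'\le\frac\Lambda2\big(d+\sqrt{z^2+2\varepsilon}\big)\le\frac\Lambda2\big(d+\sqrt{d^2+2\varepsilon}\big)+\Lambda\sigma^2\le\Lambda(\psi+\sigma^2).$$

The last step holds because $\psi$ is concave in $\varepsilon$ and nonnegative at $\varepsilon=0$. So $w(M_*)\le\psi+\kappa^{-2}$, which completes part (b). □

### C.3 PROOF OF PROPOSITION 6

Let $S$ be the given gauge and put $b=\|B_S\|_{\rm op}$. The matrix $P_0^{1/2}(A_S+bI)P_0^{1/2}$ is the restriction of $\mathcal C^{1/2}\mathcal P_S\mathcal C^{1/2}$ to an invariant subspace, and it dominates $Q/b+bP_0$. The latter therefore has top eigenvalue $\lambda$ and all other eigenvalues at most $(1-\gamma)\lambda$. Let $u$ be its top unit eigenvector. Since $b$ minimizes $h$, the equation $h'(b)=0$ gives

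$$u^\top Qu/b=b\,u^\top P_0u=\lambda/2.$$

Let $c$ be the inner product of $u$ with a top unit eigenvector of $P_0$. Then

$$\chi bc^2\le\lambda/2,\qquad \chi b\le\lambda\big(1-\gamma(1-c^2)\big).$$

Use the first inequality if $c^2\ge2/3$, and the second otherwise. In both cases $\lambda/\chi-b\ge\gamma\lambda/(4\chi)$. Also $b\ge\lambda/(2\chi)$.

Testing on $u$ gives $h(tb)\ge\frac\lambda2(t+1/t)$, so $b$ is the unique minimizer. Minimizers of $h$ at $M$ therefore converge to $b$ as $M\to M_*$. By (12), $\liminf_{M\to M_*}w(M)\ge\gamma/(8\chi)$, and (4) finishes the proof. □
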